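# The Coalescence Time of Layered Multishift Coupling (with a primer on the autonormal sampler)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson's perfect sampling algorithm for the autonormal distribution (the discrete free field) runs two Gibbs samplers, joined by the layered multishift coupler, until they are exactly equal. In this article we ask how much longer this takes than mixing, and whether another monotone coupler would be faster. For every network of springs, we show that the expected coalescence time is at most the mixing time, plus the mixing time of the reversed scan, plus a bounded number of relaxation times. No logarithmic factor is lost. For a class of systems that includes lattice cubes scanned in any order, we determine the coalescence time to within a bounded number of relaxation times, and show that to this accuracy no monotone coupling does better. For natural starting heights, the ratio of coalescence time to mixing time tends to $1$ in one dimension, to $3/2$ in two dimensions, and to $2$ in three or more.

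We begin with a short primer on the sampler.

## 1. Primer on the Autonormal Sampler

### 1.1. Free fields

Sites $0,1,\dots,N$ are joined by springs of strengths $F_{uv}=F_{vu}\ge0$, with $F_{vv}=0$. The height $x_0$ is tied to $0$. The autonormal distribution $\pi$ has density proportional to $\exp(-\frac12\sum_{u<v}F_{uv}(x_u-x_v)^2)$. We assume that $N\ge2$, that the free sites $1,\dots,N$ form a connected graph, and that at least one of them is joined to site $0$.

Vectors and matrices are indexed by the free sites, and inequalities between vectors are coordinatewise. Put
$$c_v=\sum_{u=0}^N F_{uv},\quad D=\operatorname{diag}(c_v),\quad P=D^{-1}F,\quad Q=D-F,\quad G=Q^{-1}.$$
Then $\pi$ is the centered normal distribution with covariance $G$, and $G$ has nonnegative entries.

Two standard deviations are attached to a site. Given the other heights, $x_v$ has standard deviation $\sigma_v=c_v^{-1/2}$. Unconditionally it has standard deviation $s_v=G_{vv}^{1/2}\ge\sigma_v$.

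Let $\lambda\in(0,1)$ be the smallest eigenvalue of $I-P$, and put
$$\tau=\lceil1/\lambda\rceil,\qquad s_*=\max_v s_v,\qquad \operatorname{vol}=\sum_v c_v .$$
We write $\|x\|_Q^2=x^{\mathsf T}Qx$, and likewise for other positive definite matrices. Thus $\|x\|_Q^2\ge\lambda\|x\|_D^2$.

### 1.2. Sweeps

A *sweep* of the Gibbs sampler resamples sites $1,\dots,N$ in order, as in Wilson (2000, §3.2). Time is measured in sweeps. Split $F=L+U$ into its lower and upper triangular parts. A sweep takes $x$ to the solution $x'$ of
$$(D-L)x'=Ux+D^{1/2}\zeta,$$
where $\zeta$ is a standard normal vector. The mean is therefore multiplied by the Gauss–Seidel matrix $B=(D-L)^{-1}U$. For the reversed scan the matrix is $\tilde B=(D-U)^{-1}L$. Both have nonnegative entries, and direct multiplication gives
$$UB=\tilde B^{\mathsf T}U,\qquad QB=\tilde B^{\mathsf T}Q=U(I-B).\tag{1.1}$$
We will also use
$$|y^{\mathsf T}Ux|\le|y|^{\mathsf T}F|x|\le\|y\|_D\|x\|_D.\tag{1.2}$$

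The Perron root of $D^{-1}(L+r^{-1}U)$ is $1-\lambda$ at $r=1$, and tends to infinity as $r\to0$. So for some $\rho\in(0,1)$ there are positive vectors $\varphi,\psi$, each with largest entry $1$, such that
$$D\varphi=(L+\rho^{-1}U)\varphi,\qquad D\psi=(U+\rho^{-1}L)\psi.\tag{1.3}$$
Equivalently, $B\varphi=\rho\varphi$ and $\tilde B\psi=\rho\psi$. It is classical (see Varga, 1962) that
$$(1-\lambda)^2\le\rho\le\frac{1-\lambda}{1+\lambda}.\tag{1.4}$$
For the upper bound, multiply the first equation of (1.3) by $\varphi^{\mathsf T}$. For the lower bound, let $\chi$ be the Perron vector of $P$, multiply row $v$ by $\chi_v^2/\varphi_v$, sum, and apply the arithmetic–geometric mean inequality on each edge.

We write $\rho=e^{-\gamma}$. For small $\lambda$, the relaxation time $1/\gamma$ is about $1/(2\lambda)$ whatever the scan order.

### 1.3. The layered coupler as randomized rounding

Run an upper and a lower chain, and let $\delta\ge0$ be the *gap* between them. When site $v$ is updated, the layered multishift coupler applies one random step function to both conditional means. The steps have width and height $\sigma_vW$, and given $W$ their position is uniformly random. So if the conditional means differ by $\sigma_va$, the new gap at $v$ is $\sigma_vY_a$, where
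$$Y_a=W\lfloor a/W+\omega\rfloor$$
and $\omega$ is uniform on $(0,1)$ and independent of $W$. In particular the gap is a Markov chain by itself.

Wilson (2000, §2.4) gives two layered couplers for the normal distribution. For both, $W$ has a density and $E[1/W]=1/\sqrt{2\pi}$. We use only the following three consequences.

- **(a)** $Y_a\ge0$ and $E[Y_a]=a$.
- **(b)** $\Pr[Y_a\ne0]\le a/2$.
- **(c)** There is an $\eta>0$ such that $\Pr[Y_a\le a-\eta]\ge\eta$ for all $a\ge1$.

The first two are immediate. For (c), with braces denoting fractional parts,
$$E\min\big((a-Y_a)_+,1\big)\ge E\big[\min(W,1)\{a/W\}(1-\{a/W\})\big].$$
The right side is positive and continuous for $a\ge1$. By the Riemann–Lebesgue lemma it tends to $E[\min(W,1)]/6$ as $a\to\infty$. It is therefore bounded below by some $2\eta>0$, and (c) follows.

The *coalescence time* $T$ is the number of sweeps until $\delta=0$. Coupling from the past, started at time $-t$ from the same pair of states, coalesces with probability $\Pr[T\le t]$.

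### 1.4. Historical remarks and further reading

Wilson (2000) introduced the sampler but did not analyze its running time. The general bound of Propp and Wilson (1996) for monotone chains loses a factor logarithmic in the length of the longest chain in the state space. Here that length is infinite.

Mixing of the Gibbs sampler is much better understood. For its connection with Gauss–Seidel iteration see Goodman and Sokal (1989) and Roberts and Sahu (1997). With random update times, Caputo, Labbé, and Lacoin (2022) proved cutoff in one dimension for general convex potentials, and Ganguly and Gheissari (2023) proved it for the two-dimensional free field. Bristiel (2026) studies the mixing profile on general graphs from superharmonic starting states. Our mixing time estimates are of the same kind, and are included for comparison. What is new here concerns coalescence.

The closest earlier arguments are those of Caputo, Labbé, and Lacoin and of Ganguly and Gheissari. They use monotone pairwise couplings, and show that the volume between two configurations is a supermartingale which fluctuates enough to reach zero. We borrow this idea, together with its scale-by-scale organization. We add a correction term built from $G$, which makes the argument work on every network without logarithmic losses, and a matching limit on how much any monotone coupling can fluctuate.

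The use of an eigenvector and a second moment for lower bounds follows Wilson (2004). A factor of two between coalescence and mixing is familiar from the high temperature Ising model; see Lubetzky and Sly (2016).

## 2. Coalescence versus Mixing

### 2.1. Introduction

Since the state space is unbounded, the two chains start at the top and bottom of a box. Call a vector $h$ *admissible* if
$$h\ge s\qquad\text{and}\qquad Ph\le h.$$
Every constant $H\ge s_*$ is admissible, so every box is contained in an admissible box $[-h,h]$.

Our basic estimate has the form of Kolmogorov's bound on the survival of a critical branching process.

**Theorem 2.1.** *There is an absolute constant $C$ such that for every network, scan order, admissible $h$, initial gap $\delta\ge0$, and $t\ge1$, the layered coupler satisfies*
$$\Pr[T>t]\le\frac Ct\,h^{\mathsf T}U\delta\le\frac Ct\sum_v c_vh_v\delta_v.$$

Let $\Delta(t)$ be the total variation distance from $\pi$ after $t$ sweeps, maximized over starting states in $[-h,h]$. Let $T_{\rm mix}$ be the first $t$ with $\Delta(t)\le1/4$, and let $\tilde T_{\rm mix}$ be the same quantity for the reversed scan. Finally put
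$$\kappa=\lambda s_*^2\operatorname{vol}.$$
If $\lambda_k$ are the eigenvalues of $I-P$, then $\kappa\ge\lambda\sum_vc_vs_v^2=\sum_k\lambda/\lambda_k\ge1$. When most $s_v$ are comparable to $s_*$, one may think of $\kappa$ as the effective number of modes of the field.

**Theorem 2.2.** *For every network, scan order, and admissible $h$, the layered coupler started from $\pm h$ satisfies*
$$E[T]\le T_{\rm mix}+\min\Big\{\tilde T_{\rm mix},\ \frac{2\log\kappa}{\lambda}\Big\}+\frac C\lambda,$$
*with $C$ absolute. Moreover $1/\lambda\le7\,T_{\rm mix}$.*

For matching lower bounds we need the slowest mode to be spread out. Call a network with a scan order *$K$-regular* if $\lambda\le1/2$ and

- **(R1)** $\psi^{\mathsf T}U\mathbf 1\ge\operatorname{vol}/K$,
- **(R2)** $\psi_v\le Ks_v/s_*$ for all $v$,
- **(R3)** $B^t\mathbf 1\le K\rho^t\mathbf 1$ for all $t\ge0$.

By a *monotone coupling* we mean any joint construction of the two chains, one update at a time, in which the upper chain stays above the lower one, and each new height has its correct normal distribution given the past of both chains. The rule may depend on the site, the time, and the whole history. It need not extend to a grand coupling.

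**Theorem 2.3.** *Let the system be $K$-regular, and let $h=H\mathbf 1$ with $A=H/s_*\ge1$. Start the chains from $\pm h$. With constants depending only on $K$,*
$$\begin{aligned}\Pr[T>t]&\le C A\kappa\rho^t&&\text{for the layered coupler,}\\ \Pr[T\le t]&\le \frac{C}{C+A\kappa\rho^t}&&\text{for every monotone coupling.}\end{aligned}$$
*Furthermore,*
$$T_{\rm mix}=\frac{\log(A\sqrt\kappa)+O(1)}{\gamma},\qquad\text{while for the layered coupler}\quad E[T]=\frac{\log(A\kappa)+O(1)}{\gamma}.$$

Thus exact coalescence costs $\frac12\log\kappa+O(1)$ relaxation times beyond mixing, regardless of the starting height. The coalescence time has exponential tails on both sides at the scale $1/\gamma$. Changing to another monotone coupling saves at most $O(1/\gamma)$ sweeps on average.

### 2.2. Comparison of dimensions

Take the cube $\{1,\dots,n-1\}^d$ with unit springs and with its boundary tied to $0$. We show in §4.3 that it is regular in every scan order, with $K$ depending only on $d$. Here $1/\gamma=n^2/\pi^2+O(1)$.

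Choose $H=2s_*\sqrt{\log N}$. By a union bound, the box then carries all but $1/N$ of the mass of the free field. The table gives the resulting times in units of $n^2/\pi^2$ sweeps, each up to an additive $O(1)$.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| order of $\kappa$ | $1$ | $\log n$ | $n^{d-2}$ |
| mixing time | $\frac12\log\log n$ | $\log\log n$ | $\frac{d-2}2\log n+\frac12\log\log n$ |
| layered coupler, and best monotone coupling | $\frac12\log\log n$ | $\frac32\log\log n$ | $(d-2)\log n+\frac12\log\log n$ |
| limiting ratio | $1$ | $3/2$ | $2$ |

The last column shows that the bound $T_{\rm mix}+\tilde T_{\rm mix}$ of Theorem 2.2 is asymptotically attained.

### 2.3. Questions and answers

**Q:** Wilson's reflected coupler makes every nonzero gap at least $2.35\sigma_v$. Why not just apply Markov's inequality?

**A:** On the cube this bounds the time by $\gamma^{-1}\log(Hn^d)+O(n^2)$. For the heights in the table, that has the wrong constant when $d\ge3$ and the wrong order when $d\le2$.

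**Q:** The untruncated algorithm gets its box from an independence sampler. Do the bounds apply to it?

**A:** The upper bounds do. Condition on that box, enlarge it to an admissible one, and use monotonicity.

**Q:** What about the example pictured in Wilson's article, a torus with one site tied down?

**A:** There $E[T]\le T_{\rm mix}+O(1/\lambda)$, because $\kappa\le4$ for every vertex-transitive network tied at one site. To see this, let $\bar x$ be the average of all $N+1$ heights. By symmetry, each $x_v-\bar x$ has the same variance as $x_0-\bar x=-\bar x$. Hence $s_*^2\le4\operatorname{Var}\bar x$. Also $\operatorname{Var}\bar x\le1/(\lambda\operatorname{vol})$, since $G\preceq\lambda^{-1}D^{-1}$.

### 2.4. The mixing time

We first express mixing in terms of the mean $B^th$. Note that if $Ph\le h$, induction on the sites gives
$$Bh\le Ph\le h.\tag{2.1}$$

A noiseless update at $v$ lowers $\|x\|_Q^2$ by $c_v$ times the square of the change in $x_v$. Together with (1.1) and (1.2), this gives
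$$\|x\|_Q^2-\|Bx\|_Q^2=\|x-Bx\|_D^2\ge\|QBx\|_{D^{-1}}^2\ge\lambda\|Bx\|_Q^2.\tag{2.2}$$
In particular $B$ contracts $\|\cdot\|_Q$ by the factor $(1+\lambda)^{-1/2}$. The same statements hold for $\tilde B$.

**Claim 2.4.** *Let $\Phi$ be the standard normal distribution function. For admissible $h$,*
$$\Delta(t)\ge\Phi(\|B^th\|_Q)-\tfrac12\qquad\text{and}\qquad\Delta(t+\tau)\le\sqrt\lambda\,\|B^th\|_D.$$

*Proof.* Started from $x$, the state at time $t$ is normal with mean $B^tx$. Since $\pi$ is stationary, the covariance is $\Sigma_t=G-B^tG(B^t)^{\mathsf T}$. By the contraction,
$$(1-(1+\lambda)^{-t})\,G\preceq\Sigma_t\preceq G.$$

Let $g=B^th$. The half-space $\{x:g^{\mathsf T}Qx>0\}$ has probability $1/2$ under $\pi$, and probability at least $\Phi(\|g\|_Q)$ for the chain started from $h$. This proves the first bound.

For the second, (1.1) gives, for any vectors $y,z$,
$$y^{\mathsf T}QB^{t+\tau}z=\frac1\tau\sum_{r=1}^\tau(Q\tilde B^ry)^{\mathsf T}B^{t+\tau-r}z.$$
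Summing (2.2) for $\tilde B$ shows that $\sum_{r\ge1}\|Q\tilde B^ry\|_{D^{-1}}^2\le\|y\|_Q^2$. By Cauchy–Schwarz,
$$\|B^{t+\tau}z\|_Q^2\le\tau^{-2}\sum_{k=t}^{t+\tau-1}\|B^kz\|_D^2.$$

Take $z=x-x'$, where $|x|\le h$ and $x'$ is drawn from $\pi$. Because $B$ is nonnegative and $s\le h$, both the absolute mean and the standard deviation of $(B^kz)_v$ are at most $(B^kh)_v$. For $k\ge t$ this is at most $(B^th)_v$, by (2.1). Therefore
$$E\|B^{t+\tau}z\|_Q^2\le2\lambda\|B^th\|_D^2.$$
Since $\Sigma_{t+\tau}\succeq G/2$, the total variation distance at time $t+\tau$ between the chains started from $x$ and $x'$ is at most $\frac{1}{\sqrt2}\|B^{t+\tau}z\|_Q$. Averaging over $x'$ finishes the proof. ∎

## 3. Upper Bounds for the Layered Coupler

### 3.1. Moving mass around

It is convenient to track the part of the gap that is waiting to be read. At any moment during a sweep, define the *mass* at $v$ by
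$$m_v=\sum_{u\text{ updated more recently than }v}F_{uv}\delta_u.$$
At time $0$ we pretend that a sweep has just ended, so between sweeps $m=U\delta$.

Just before $v$ is updated, every other free site has been updated more recently. The conditional means at $v$ then differ by $m_v/c_v=\sigma_va$, where $a=\sigma_vm_v$. The update empties $v$ and adds $F_{uv}\sigma_vY_a$ to each neighbor $u$. Between its own updates, a site can only gain mass.

Fix an admissible $h$, and for $0<\theta\le1$ define
$$M=h^{\mathsf T}m,\qquad V=m^{\mathsf T}Gm,\qquad Z=\exp\big(-\theta M-\tfrac14\theta^2V\big).$$
Since $G_{uv}\le s_us_v\le h_uh_v$, we have $0\le V\le M^2$.

Informally, the two terms handle two kinds of gap. If the gap is spread thinly, many sites contribute rounding noise, and $M$ fluctuates. If the gap is piled high on a few sites, there is little noise, but averaging lowers $V$ quickly. Either way $Z$ drifts upward.

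### 3.2. One sweep

We start with the effect of a single rounding.

**Claim 3.1.** *Let $z(u)=\exp(-\alpha u-\beta u^2/2)$, where $\alpha>0$ and $0\le\beta\le\alpha^2/2$. Put $\varepsilon=\min(\eta^3/4,1/20)$. For all $a\ge0$,*
$$E[z(Y_a)]\ge z(a)\big(1+\varepsilon\min(\alpha,\alpha^2)\min(a,1)\big).$$

*Proof.* For $u\ge0$,
$$z''=\big((\alpha+\beta u)^2-\beta\big)z\ge\tfrac12(\alpha+\beta u)^2z\ge\tfrac12\alpha|z'|\ge\tfrac12\alpha^2z.$$
So $r(u)=z(u)-z(a)-z'(a)(u-a)$ is convex and nonnegative. By (a), $E[z(Y_a)]-z(a)=E[r(Y_a)]$.

Suppose $a\ge1$. For $0\le u\le a$ we have $r(u)\ge\frac14\alpha^2z(a)(a-u)^2$. Hence (c) gives $E[r(Y_a)]\ge\frac14\eta^3\alpha^2z(a)$.

Suppose $a\le1$. By (a) and (b),
$$E(Y_a-a)_+=E(a-Y_a)_+\ge a\Pr[Y_a=0]\ge a/2.$$
Using (b) again, $E(Y_a-a-\frac12)_+\ge a/4$. By convexity, $r(u)\ge r'(a+\frac12)(u-a-\frac12)_+$. Finally $z''\ge\frac12\alpha|z'|$ implies
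$$r'(a+\tfrac12)=|z'(a)|-|z'(a+\tfrac12)|\ge\alpha z(a)(1-e^{-\alpha/4})\ge\tfrac15\min(\alpha,\alpha^2)z(a).$$
Combining these three bounds proves the claim. ∎

Let $M_t$ and $Z_t$ be the values after $t$ sweeps, and let $\mathcal F_t$ be the history up to then.

**Claim 3.2.** *$M_t$ is a supermartingale, and*
$$E[Z_{t+1}\mid\mathcal F_t]\ge Z_t\big(1+\varepsilon\theta\min(1,\theta M_t)\big),\tag{3.1}$$
$$\Pr[T>t+1\mid\mathcal F_t]\le M_t/2.\tag{3.2}$$

*Proof.* Consider an update at $v$, conditionally on everything before it. Primes denote values after the update. Put
$$Y=Y_a,\qquad\hat h=h_v/\sigma_v,\qquad\hat s=s_v/\sigma_v,$$
so that $\hat h\ge\hat s\ge1$. Let $m^\circ$ be $m$ with coordinate $v$ set to zero, and let $M^\circ,V^\circ$ be the corresponding values of $M,V$. Then
$$m=m^\circ+(a/\sigma_v)e_v,\qquad m'=m^\circ+\sigma_vY\,Fe_v.$$
Since $(Fh)_v\le c_vh_v$,
$$M=M^\circ+\hat ha,\qquad M'\le M^\circ+\hat hY.$$
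Thus $M$ is a supermartingale.

Next use $GFe_v=c_vGe_v-e_v$ and $F_{vv}=0$. With $b=(Gm^\circ)_v/\sigma_v\ge0$, we get
$$V=V^\circ+2ba+\hat s^2a^2,\qquad V'=V^\circ+2bY+(\hat s^2-1)Y^2.$$
It follows that $Z'/Z\ge e^{\theta^2a^2/4}z(Y)/z(a)$, where $z$ has parameters
$$\alpha=\theta\hat h+\tfrac12\theta^2b,\qquad\beta=\tfrac12\theta^2(\hat s^2-1).$$
The assumption $h\ge s$ ensures that $\beta\le\alpha^2/2$. By Claim 3.1,
$$E[Z'/Z]-1\ge\tfrac14\theta^2a^2+\varepsilon\min(\theta\hat h,\theta^2\hat h^2)\min(a,1).$$
There are three cases.

- If $a\le1$, the last term is at least $\varepsilon\theta^2\hat ha$, because $\theta\le1\le\hat h$.
- If $a\ge1$ and $\theta\hat h\ge1$, the last term is at least $\varepsilon\ge\varepsilon\theta$.
- If $a\ge1$ and $\theta\hat h\le1$, the right side is $\theta^2(a^2/4+\varepsilon\hat h^2)\ge\varepsilon\theta^2\hat ha$.

Since $\hat ha=h_vm_v$, in every case
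$$E[Z'/Z]\ge1+\varepsilon\theta\min(1,\theta h_vm_v).$$
This remains true if we replace $m_v$ by its value at the start of the sweep, which is no larger. These factors are $\mathcal F_t$-measurable, and multiplying them over $v$ gives (3.1).

For (3.2), consider the first site in the sweep to receive a nonzero gap. No mass was added before its update, so its mass is unchanged since time $t$. By (b), such a site exists with probability at most $\sum_v\sigma_vm_v/2\le M_t/2$. ∎

### 3.3. Many sweeps

*Proof of Theorem 2.1.* Among the times $r$ with $1\le r<T$, let $\nu_0$ count those with $M_r\le1$. For $j\ge1$, let $\nu_j$ count those with $2^{j-1}<M_r\le2^j$.

We first show that $E[\nu_j]\le C2^j$ from every initial gap. For $j=0$ this follows from (3.2). For $j\ge1$ take $\theta=2^{-j}$. By (3.1), $Z_r$ is a submartingale with values in $[0,1]$. At each time counted by $\nu_j$ we have $Z_r\ge e^{-5/4}$, because $V\le M^2$. The expected increment of $Z$ at such a time is therefore at least $\frac12e^{-5/4}\varepsilon2^{-j}$. The expected increments sum to at most $1$, which gives the bound.

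Next, $\Pr[\nu_j>0]\le2M_0/2^j$. For $j\ge1$ this is the maximal inequality for the supermartingale $M$. For $j=0$ it follows from (3.2) at time $0$.

By the Markov property at the times counted by $\nu_j$,
$$E[\nu_j^2]\le C2^j\,E[\nu_j]\le C4^j\Pr[\nu_j>0]\le C2^jM_0,$$
where $C$ may change from one occurrence to the next.

Choose $J\ge0$ with $t\le2^J<2t$. Minkowski's inequality gives $E[(\nu_0+\dots+\nu_J)^2]\le CtM_0$. If $T>t$, then either $M$ exceeds $2^J$ at some time, or $\nu_0+\dots+\nu_J\ge t$. Hence
$$\Pr[T>t]\le\frac{M_0}t+\frac{CtM_0}{t^2}.$$
Finally, $M_0=h^{\mathsf T}U\delta\le h^{\mathsf T}F\delta\le\sum_vc_vh_v\delta_v$. ∎

### 3.4. Starting from a box

Start the chains from $\pm h$. The expected gap at time $t$ is $2B^th$. Apply Theorem 2.1 from that time for $\tau$ further sweeps, with any admissible weight $h'$. This gives
$$\Pr[T>t+\tau]\le C\lambda\,h'^{\mathsf T}UB^th.\tag{3.3}$$

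*Proof of Theorem 2.2.* Write $t_1=T_{\rm mix}$ and $t_2=\tilde T_{\rm mix}$. Since $\Phi(0.7)>3/4$, Claim 2.4 gives $\|B^{t_1}h\|_Q\le0.7$ and $\|\tilde B^{t_2}h\|_Q\le0.7$. So for $r\ge0$,
$$\|B^{t_1+r}h\|_D\le\lambda^{-1/2}(1+\lambda)^{-r/2},\qquad\|\tilde B^{t_2}h\|_D\le\lambda^{-1/2}.$$

First take $h'=h$. By (1.1), $h^{\mathsf T}UB^{t_1+t_2+r}h=(\tilde B^{t_2}h)^{\mathsf T}UB^{t_1+r}h$. Then (1.2) and (3.3) give
$$\Pr[T>t_1+t_2+\tau+r]\le C(1+\lambda)^{-r/2}.$$
Next take $h'=s_*\mathbf 1$, for which $\|h'\|_D=\sqrt{\kappa/\lambda}$. Then (1.2) and (3.3) give
$$\Pr[T>t_1+\tau+r]\le C\sqrt\kappa\,(1+\lambda)^{-r/2}.$$
Sum the first estimate over $r\ge0$ and the second over $r\ge2\lambda^{-1}\log\kappa$. Since $\log(1+\lambda)\ge\lambda/2$, both sums are $O(1/\lambda)$. This proves the bound on $E[T]$.

For the last assertion, let $w=U^{\mathsf T}\psi$. It is nonnegative and nonzero, and $w^{\mathsf T}B=\rho w^{\mathsf T}$ by (1.1). Thus
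$$\|w\|_G\|B^th\|_Q\ge w^{\mathsf T}B^th\ge\rho^tw^{\mathsf T}s\ge\rho^t\|w\|_G.$$
By (1.4), $0.7\ge\rho^{t_1}\ge1-2\lambda t_1$, and so $1/\lambda\le7t_1$. ∎

*Remark:* Suppose the free sites form a bipartite graph, and one color class is scanned before the other. Then $t+1$ reversed sweeps consist of $t$ forward sweeps with a half sweep added at each end. Noiseless updates lower a superharmonic vector and keep it superharmonic, so $\tilde B^{t+1}h\le B^th$. The proof then gives $E[T]\le2T_{\rm mix}+C/\lambda$.

## 4. Optimality among Monotone Couplings

### 4.1. A budget for fluctuations

To coalesce early, a coupling has to make the gap fluctuate. Monotonicity limits how much it can do so.

**Claim 4.1.** *Suppose $X\le X'$, and that each is normal with variance $s^2$. If $\mu=E[X'-X]$, then $\operatorname{Var}(X'-X)\le4s\mu$.*

*Proof.* Translate so that the means are $\pm\mu/2$. For real numbers $x\le x'$ we have $(x'-x)^2\le2(x'|x'|-x|x|)$. The expectation of the right side depends only on the marginals. With $\zeta$ a standard normal variable,
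$$E(X'-X)^2\le4\int_{-\mu/2}^{\mu/2}E|u+s\zeta|\,du\le\mu^2+4s\mu.\qquad∎$$

Applying this claim to each update separately would lose a factor of $s_v/\sigma_v$, which is unbounded in one and two dimensions. Instead we apply it to the unconditional distributions of the heights.

Fix any monotone coupling started from two deterministic states, and let $\delta_r$ be the gap after sweep $r$. Let $\xi_r(v)$ be the new gap at $v$ in that sweep, minus its conditional expectation just before the update. The $\xi_r(v)$ are martingale differences, hence orthogonal, and
$$\delta_r=B\delta_{r-1}+(D-L)^{-1}D\xi_r.\tag{4.1}$$
Measure the noise injected in sweep $r$ by
$$q_r=\sum_vs_v^2c_v^2\,E[\xi_r(v)^2].$$

**Claim 4.2.** *For every network, every monotone coupling, and every $t\ge1$,*
$$\sum_{r\ge t}q_r\le4\sum_{r\ge t}\sum_vc_vs_v\,E[\delta_r(v)].$$

*Proof.* The stationary covariance of the reversed scan is $G$, so
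$$G=\sum_{j\ge0}\tilde B^j(D-U)^{-1}D(D-L)^{-1}(\tilde B^{\mathsf T})^j.$$
Since $(D-L)^{-1}\tilde B^{\mathsf T}=B(D-L)^{-1}$, the diagonal entries of this identity read
$$s_v^2=\sum_{j\ge0}\|B^j(D-L)^{-1}e_v\|_D^2.\tag{4.2}$$
By (4.1) and orthogonality,
$$\sum_vc_v\operatorname{Var}\delta_k(v)=\sum_{r=1}^k\sum_vc_v^2\,E[\xi_r(v)^2]\;\|B^{k-r}(D-L)^{-1}e_v\|_D^2.$$
Sum over $k\ge t$, discard the terms with $r<t$, and use (4.2). The result is
$$\sum_{r\ge t}q_r\le\sum_{k\ge t}\sum_vc_v\operatorname{Var}\delta_k(v).$$
At time $k$ the two heights at $v$ are ordered, and each is normal with variance $(\Sigma_k)_{vv}\le s_v^2$. Claim 4.1 now finishes the proof. ∎

### 4.2. Regular systems

*Proof of Theorem 2.3.* Constants may now depend on $K$. By (1.4) and $\lambda\le1/2$, we have $1/64\le\rho^\tau\le1/e$ and $1-\rho\ge\lambda$.

*The layered coupler.* Take $h'=s_*\mathbf 1$ in (3.3). By (R3),
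$$\Pr[T>t+\tau]\le C\lambda s_*H\operatorname{vol}\rho^t=CA\kappa\rho^t.$$
The shift by $\tau$ changes only the constant. For times less than $\tau$ the asserted bound is trivial, since $A\kappa\ge1$.

*An arbitrary monotone coupling.* Let $S_t=\rho^{-t}\psi^{\mathsf T}U\delta_t$. Since $\psi^{\mathsf T}U(D-L)^{-1}=\rho\psi^{\mathsf T}$, equation (4.1) gives
$$S_r-S_{r-1}=\rho^{-(r-1)}\sum_v\psi_vc_v\xi_r(v).$$
So $S$ is a martingale. By (R1) and (R2),
$$E[S_t]\ge\frac{2H\operatorname{vol}}K,\qquad\operatorname{Var}S_t\le\frac{K^2}{s_*^2}\sum_{r=1}^t\rho^{-2r}q_r.$$
Claim 4.2 and (R3) show that for every $k\ge1$,
$$\sum_{r\ge k}q_r\le Cs_*H\operatorname{vol}\,\rho^k/\lambda.$$

Split $1,\dots,t$ into consecutive blocks of length $\tau$, the last possibly shorter. The block starting at $k$ contributes at most $Cs_*H\operatorname{vol}\,\rho^{-k}/\lambda$ to $\sum_r\rho^{-2r}q_r$. These bounds grow by a factor of at least $e$ from one block to the next. Therefore
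$$\frac{\operatorname{Var}S_t}{E[S_t]^2}\le\frac C{\lambda s_*H\operatorname{vol}\,\rho^t}=\frac C{A\kappa\rho^t}.$$

Chains that have met stay together, because a nonnegative gap with mean zero vanishes. So $T\le t$ implies $S_t=0$. By Cauchy–Schwarz, $\Pr[S_t=0]\le\operatorname{Var}S_t/E[S_t^2]$, which is the asserted bound. Summing the two tail bounds gives the formula for $E[T]$.

*The mixing time.* By (1.2), (R1), and $\psi\le\mathbf 1$,
$$\sqrt{\operatorname{vol}}\,\|B^th\|_D\ge\psi^{\mathsf T}UB^th\ge\rho^tH\operatorname{vol}/K.$$
Together with (R3), this gives
$$K^{-1}A\sqrt\kappa\,\rho^t\le\sqrt\lambda\,\|B^th\|_D\le KA\sqrt\kappa\,\rho^t.$$
The formula for $T_{\rm mix}$ follows from Claim 2.4. ∎

### 4.3. Lattice cubes

**Claim 4.3.** *For $n\ge3$, the cube of §2.2 is $K$-regular in every scan order, with $K$ depending only on $d$.*

*Proof.* Here $\asymp$ denotes equality up to constants depending on $d$. We have $\lambda=1-\cos(\pi/n)\le1/2$, and the Perron vector of $P$ is $\chi_v=\prod_i\sin(\pi v_i/n)$.

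Let $t_0=dn^2$ and $p=e^{-t_0(I-P)}$. The kernel $p$ is the product over coordinates of
$$\frac2n\sum_{j=1}^{n-1}e^{-n^2(1-\cos(j\pi/n))}\sin\frac{j\pi u_i}n\sin\frac{j\pi v_i}n.$$
We have $|\sin jx|\le j|\sin x|$, $\ n^2(1-\cos(j\pi/n))\ge2j^2$, and $n^2\lambda<5$. So the terms with $j\ge2$ total at most $\sum_{j\ge2}j^2e^{5-2j^2}<1/2$ times the first term in absolute value. Hence
$$p(u,v)\asymp n^{-d}\chi_u\chi_v.$$

By (1.3), $\rho\varphi\le P\varphi\le\varphi$, and so $e^{-t_0(1-\rho)}\varphi\le p\varphi\le\varphi$. As $1-\rho\le2\lambda$, it follows that $\varphi\asymp p\varphi$, which is comparable to a multiple of $\chi$. The normalization gives $\varphi\asymp\chi$. In the same way $\psi\asymp\chi$.

*(R1).* Each edge between free sites contributes the value of $\psi$ at one of its endpoints to $\psi^{\mathsf T}U\mathbf 1$. The sum is therefore of order $n^d\asymp\operatorname{vol}$.

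*(R2).* Let $r$ be the distance from $v$ to the boundary. The standard Green's function estimates (see Lawler and Limic, 2010) are $s_v^2\asymp r$ for $d=1$, $s_v^2\asymp\log(1+r)$ for $d=2$, and $s_v^2\asymp1$ for $d\ge3$. In each case $r/n\le Cs_v/s_*$, while $\chi_v\le\pi r/n$.

*(R3).* Each $P^k\mathbf 1$ is superharmonic, so (2.1) and induction give $B^k\mathbf 1\le P^k\mathbf 1$. The vectors $P^k\mathbf 1$ decrease with $k$, and $p\mathbf 1$ is their average when $k$ is Poisson with mean $t_0$. By Markov's inequality,
$$B^{2t_0}\mathbf 1\le P^{2t_0}\mathbf 1\le2p\mathbf 1\le C\varphi.$$
Thus $B^t\mathbf 1\le C\rho^{t-2t_0}\varphi$ for $t\ge2t_0$, and $B^t\mathbf 1\le\mathbf 1$ before then. Since $\rho^{2t_0}\asymp1$, this proves (R3). ∎

The same Green's function estimates give the orders of $\kappa$ in the table, and (1.4) gives $\gamma=\pi^2/n^2+O(n^{-4})$.

### 4.4. Possible extensions

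Theorem 2.3 shows that $\gamma T-\log(A\kappa)$ is tight, but does not identify a limit. The analogy with branching processes suggests a Gumbel law on cubes of dimension at least two. We have not proved this.

The lower bound uses monotonicity only through Claim 4.1 and the fact that the chains stay together once they meet. It would be interesting to know whether a non-monotone coupler, for which coalescence can still be detected cheaply, can recover the factor of two lost in dimensions three and higher.
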